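\documentclass{ws-m3as}
\usepackage[superscript]{cite}
\begin{document}

\markboth{}{Global stabilization of coexistence by bribes and side payments}

\catchline{}{}{}{}{}

\title{Global stabilization of coexistence by bribes and side payments in evolutionary games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In the public goods game with probabilistic corruption, cooperators, defectors, and punishers can coexist stably, but only if enforcers receive more than violators pay. What can be achieved by payments that merely move money between two individuals? We answer this question for the replicator equation, with no restriction on the size or direction of the payments. The answer depends on one function of the population state, the surplus, which payments cannot change. First, consider any game with smooth payoffs and at least three strategies, and allow time-dependent bribes between one class of enforcers and the other players only. A schedule fixed in advance can drive all interior initial states to a given interior state if and only if that state is a limit of states with positive surplus. Second, consider any matrix game, let each strategy be divided into factions that differ only in their payments, and allow constant payments between any two factions. Given positive strategy frequencies can be realized by a globally asymptotically stable equilibrium if and only if their surplus is positive. Without factions, constant payments can produce some globally stable coexistence of all strategies if and only if at least one pair of strategies has positive surplus.
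\end{abstract}

\section{Introduction}

How costly cooperation persists among self-interested individuals is a central question of evolutionary game theory~\cite{Hardin68,HS98,Perc17}. In the public goods game (PGG), those who do not contribute earn more than those who do. Punishment can reverse this ranking, whether it is carried out by peers~\cite{Fehr02} or by an institution~\cite{Sigmund10}. Enforcers can be bribed, however, and the consequences have been examined in experiments and in many models~\cite{Abdallah14,Muthukrishna17,Huang18,Lee19,Li26}.

Liu, Chen, and Szolnoki~\cite{LCS19} found that the effect need not be destructive. In their PGG with probabilistic corruption, cooperators, defectors, and pool punishers have a stable interior equilibrium when the expected bribe received by a punisher exceeds the expected loss of a defector. This condition requires the bribe received to be larger than the bribe paid. Their mechanism thus combines a transfer of money with the creation of money. It leaves open what the transfer itself can accomplish, and what happens with more strategies or with nonlinear payoffs.

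Parts of an answer are known. For three cyclically dominant strategies, a single sign decides global stability~\cite{Zeeman80,HS98}. In every dimension, zero-sum interactions preserve a volume, which is an obstacle to convergence~\cite{EshelAkin83,AkinLosert84,CP20}, and permanence requires a negative trace at the interior equilibrium~\cite{AH85,HS98}. Conversely, a linear system with negative trace can be stabilized by noise or by rotation, and generically by vibration~\cite{Meerkov80,ACW83,CDI07}. For a population, these converses describe only a neighborhood of the equilibrium. Side payments have also been studied as a way of changing the equilibria of a game~\cite{JW05,Geffner25,LFO26}, while Sandholm~\cite{Sandholm02} obtained global convergence from prices that depend on the population state and need not balance.

In this work we determine which interior states can be reached from \emph{all} interior initial conditions by payments that balance in every encounter and do not react to the state. We show that the classical volume obstruction, expressed by a function that we call the surplus, is the only one in two settings. The first is that of time-dependent bribes exchanged with a single class of enforcers, in any smooth game with at least three strategies. The second is that of constant payments in any matrix game, provided that strategies may be divided into factions. We also show that, without factions, one complementary pair of strategies suffices to hold any number of others in globally stable coexistence. To our knowledge these global sufficiency results are new. Throughout, the population is infinite and well mixed, and payments may have any size and either direction.

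\section{Model and method}

\subsection{Public goods game}

Our guiding example is the model of Liu et al.~\cite{LCS19} with a general benefit function. Groups of $N$ players are formed at random. Cooperators ($C$) and punishers ($P$) contribute $c$, defectors ($D$) do not, and every member obtains $\Gamma(k)$ when $k$ members contribute. Punishers pay an additional cost $G$. An encounter between a defector and a punisher is corrupt with probability $pq$, in which case the former pays $h$ and the latter receives $b$. Otherwise the defector is fined $B\geq0$. Put
\[
L=(N-1)[(1-pq)B+pqh],\qquad R=(N-1)pqb .
\]
If $x_C,x_D,x_P$ are the frequencies, the expected payoffs satisfy
\begin{equation}\label{pgg}
f_D-f_C=a(x_D)-Lx_P,\qquad f_P-f_C=Rx_D-G .
\end{equation}
Here $a(x_D)=c-\mathbb E[\Gamma(k+1)-\Gamma(k)]$, where $k$ is binomial with parameters $N-1$ and $1-x_D$. The original model has $\Gamma(k)=rck/N$.

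\subsection{Replicator equation}

In general there are $n\geq2$ strategies with frequencies $x=(x_1,\dots,x_n)$. Their payoffs $f_i(x)$ are smooth on a neighborhood of the simplex, as is the case for every $N$-player game. A \emph{matrix game} has $f(x)=Ax$, up to a term common to all strategies. A state is \emph{interior} if all frequencies are positive.

A \emph{payment matrix} is a real antisymmetric matrix $T$. An $i$-player receives $T_{ij}$ from a $j$-player whom she meets, or $T_{ij}/(N-1)$ from each $j$-player in her group. Since $x\cdot Tx=0$, the replicator equation is
\begin{equation}\label{rep}
\dot x_i=x_i\bigl[f_i(x)+(Tx)_i-x\cdot f(x)\bigr].
\end{equation}
A \emph{payment schedule} is a locally bounded measurable function $T(t)$ with such values. It is the same for all initial states. We designate an arbitrary strategy, numbered $n$, as the enforcers, and speak of a \emph{bribe schedule} if $T_{ij}(t)=0$ for all $i,j<n$. A piecewise constant schedule has finitely many switches in each bounded interval.

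A strategy may be divided into finitely many \emph{factions}, such as honest and corrupt punishers. Factions of one strategy play the game identically but can make different payments. Equation~(\ref{rep}) then governs the frequencies of the factions. No division is made unless we say so. An interior equilibrium is \emph{globally stable} if it is Lyapunov stable and attracts every interior solution.

\subsection{Surplus}

Define
\begin{equation}\label{surplus}
W_{ij}(x)=-\Bigl(\frac{\partial}{\partial x_i}-\frac{\partial}{\partial x_j}\Bigr)(f_i-f_j),\qquad
S(x)=\sum_{i<j}W_{ij}(x)\,x_ix_j .
\end{equation}
We call $S$ the \emph{surplus}. It is bounded and vanishes at the vertices. For a matrix game,
\[
W_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj},\qquad S(x)=x\cdot Ax-\sum_iA_{ii}x_i ,
\]
so $S$ is the payoff advantage of a mixed population over a segregated one. In this case we call the pair $\{i,j\}$ \emph{complementary} if $W_{ij}>0$. Payments do not change $W$. Two factions inherit the value of $W$ from their strategies, with $W_{ii}=0$, so a division does not change $S$ either.

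Let $d=n-1$. The coordinates $w_i=\log(x_i/x_n)$ identify the interior of the simplex with $\mathbb R^d$. We write $F$ for the vector field of~(\ref{rep}) in these coordinates when $T=0$. Volumes and divergences refer to $dw$.

\begin{lemma}\label{div}
For every payment matrix, the vector field of~(\ref{rep}) has divergence $-S$.
\end{lemma}

\begin{proof}
The operators $\mathcal D_i=x_i(\partial/\partial x_i-\sum_jx_j\,\partial/\partial x_j)$, $i\leq n$, sum to zero, and $\mathcal D_i=\partial/\partial w_i$ for $i<n$. Hence
\[
\operatorname{div}F=\sum_{i<n}\mathcal D_i(f_i-f_n)=\sum_{i\leq n}\mathcal D_if_i=-S .
\]
Replacing $f$ by $f+Tx$ leaves $S$ unchanged.
\end{proof}

\section{Theoretical analysis}

\subsection{Bribes that vary in time}

In this subsection $n\geq3$, and $U(s)$ denotes the closed ball of radius $s$ about the origin in the $w$-coordinates. We first show that bribes can imitate every volume-preserving flow. We then use such flows to pass the whole state space through a region of positive surplus, where it contracts. Steering many initial states at once by Lie brackets is an established method of geometric control~\cite{AC09,AS20}, and the next lemma is in the spirit of Anders\'en's density theorem~\cite{Andersen90}.

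For $u\in\mathbb R^d$, let $Z_u$ be the vector field contributed to~(\ref{rep}) by the bribes $T_{in}=u_i$. Let $\mathcal L$ be the Lie algebra generated by these fields.

\begin{lemma}\label{lie}
Every smooth divergence-free vector field can be approximated, uniformly on compact sets, by elements of $\mathcal L$.
\end{lemma}

\begin{proof}
In this proof we use the coordinates $v_i=\log x_i$, $i\leq d$, on the convex domain $\sum_ie^{v_i}<1$. Put $z=x_n=1-\sum_{i\leq d}x_i$ and $\partial_i=\partial/\partial v_i=x_i\,\partial/\partial x_i$. Then $Z_u=zu$ and $dw=dv/z$. Thus a field $zg$ is divergence-free exactly when $\sum_i\partial_ig_i=0$.

For a function $H$ with values in the antisymmetric matrices, define the field
\[
(X_H)_i=z\sum_j\partial_j(zH_{ij}).
\]
Since $d\geq2$, the Poincar\'e lemma shows that every smooth divergence-free field is of this form. Polynomials in $x_1,\dots,x_d$ are dense in $C^1$ on compact sets. It therefore suffices to prove that $X_H\in\mathcal L$ for polynomial $H$.

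Write $(g\wedge u)_{ij}=g_iu_j-u_ig_j$. If $\sum_i\partial_ig_i=0$, then
\begin{equation}\label{bracket}
[Z_u,zg]=z\sum_ju_j\partial_j(zg)-z\Bigl(\sum_jg_j\partial_jz\Bigr)u=X_{g\wedge u}.
\end{equation}
Let $\mathcal H$ be the linear space of functions $\varphi$ such that $X_{\varphi\,e_i\wedge e_j}\in\mathcal L$ for all $i,j$. Taking $g$ constant in~(\ref{bracket}) gives $1\in\mathcal H$.

Let $\varphi\in\mathcal H$ and $\psi=z\varphi$. Then $X_{\varphi\,e_i\wedge e_j}=z(\partial_j\psi\,e_i-\partial_i\psi\,e_j)$. By~(\ref{bracket}) with $u=e_l$, the algebra $\mathcal L$ contains the fields associated with
\[
H^{ijl}=\partial_j\psi\,e_i\wedge e_l-\partial_i\psi\,e_j\wedge e_l .
\]
Moreover,
\[
H^{ilj}-H^{jli}+H^{ijl}=2\,\partial_l\psi\,e_i\wedge e_j .
\]
Consequently $\partial_l(z\varphi)\in\mathcal H$ for every $l$.

Suppose that $\mathcal H$ contains all polynomials of degree at most $k$, and let $\varphi$ be homogeneous of degree $k$. With $s=1-z$, we have $\partial_l(s\varphi)=\partial_l\varphi-\partial_l(z\varphi)\in\mathcal H$. Summing over $l$ and using Euler's identity gives $s\varphi\in\mathcal H$. The same holds for $\partial_l\varphi$, which is also homogeneous of degree $k$. Hence $x_l\varphi=\partial_l(s\varphi)-s\,\partial_l\varphi\in\mathcal H$. By induction, $\mathcal H$ contains all polynomials.
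\end{proof}

A \emph{plan} is a finite sequence of moves of two kinds. A waiting move follows $F$ for a given time. A stirring move follows a complete smooth divergence-free field for a given time.

\begin{lemma}\label{simulate}
Let a plan, a compact set $Q\subset\mathbb R^d$, and $\varepsilon>0$ be given. There is a piecewise constant bribe schedule on a bounded interval, at least as long as the total waiting time, such that each solution starting in $Q$ stays within $\varepsilon$ of its planned path and ends within $\varepsilon$ of its planned endpoint.
\end{lemma}

\begin{proof}
Waiting moves are realized by $T=0$. Since all moves are uniformly continuous on compact sets, it suffices to treat one stirring move, with field $X$ and duration one. Let $Q'$ be a compact neighborhood of the planned paths. Choose $X'\in\mathcal L$ with $|X-X'|<\varepsilon'$ on $Q'$. As $Z_u$ is linear in $u$, the field $X'$ is a finite sum of iterated brackets of fields $Z_u$.

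We use the commutator formula~\cite{MM92}: if $Y$ is an iterated bracket of $k$ fields, the corresponding iterated commutator of their flows, each run for time $\tau^{1/k}$, equals $\mathrm{id}+\tau Y+o(\tau)$ uniformly on compact sets. It yields compositions $\Psi_\tau=\mathrm{id}+\tau X'+o(\tau)$ of flows of fields $Z_u$, whose total running time tends to zero with $\tau$. By the discrete Gronwall inequality, the first $j$ iterates of $\Psi_{1/j}$ follow the flow of $X$ with an error at most $C\varepsilon'+o(1)$ as $j\to\infty$. Here $C$ depends only on $X$ and $Q'$.

Fix $\varepsilon'$ small and $j$ large. Finitely many flows of fields $Z_u$ are then involved. The flow of $F+\lambda Z_u$ for time $s/\lambda$ traces the same path as the flow of $Z_u+F/\lambda$ for time $s$. Taking $\lambda$ large completes the proof.
\end{proof}

In the next lemma the origin is moved to an arbitrary state of positive surplus.

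\begin{lemma}\label{gather}
Suppose that $S>0$ on $U(4\varrho)$. Let $0<\varrho'\leq\varrho$, and let $Q\subset\mathbb R^d$ be compact. There is a piecewise constant bribe schedule of finite duration at least one under which all solutions starting in $Q$ end in $U(\varrho')$, and all solutions starting in $U(\varrho)$ remain in $U(2\varrho)$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function equal to $0$ on $U(2\varrho)$ and to $1$ outside $U(4\varrho)$. The field
\[
\Bigl(\frac{\partial(\chi w_2)}{\partial w_2},\,-\frac{\partial(\chi w_2)}{\partial w_1},\,0,\dots,0\Bigr)
\]
is bounded and divergence-free. It vanishes on $U(2\varrho)$ and equals $e_1$ outside $U(4\varrho)$. Denote its flow by $\Phi_t$.

By convexity, an orbit that leaves $U(4\varrho)$ never returns. So each orbit either stays in this ball eventually, or goes to infinity in the direction $e_1$. In the second case $x$ approaches a vertex and $S\to0$. Thus the negative part of $S\circ\Phi_t$ tends to zero pointwise. Choose $s_0\geq2\varrho$ with $Q\subset U(s_0)$. For some large $t$, dominated convergence makes the integral of this negative part over $U(s_0)$ smaller than $\int_{U(2\varrho)}S\,dw$. Since $\Phi=\Phi_t$ fixes $U(2\varrho)$ pointwise,
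\begin{equation}\label{flux}
\int_{U(s)}S\circ\Phi\,dw>0\qquad\text{for all }0<s\leq s_0 .
\end{equation}

Let $\widehat F=(D\Phi)^{-1}F\circ\Phi$. As $\Phi$ preserves volume, $\operatorname{div}\widehat F=-S\circ\Phi$. By~(\ref{flux}), the flux of $\widehat F$ through each sphere of radius $s\leq s_0$ is negative. For a rotation $O$, put $\widehat F_O(w)=O^{-1}\widehat F(Ow)$. Rotations act transitively on spheres because $d\geq2$. Hence the Haar average of $w\cdot\widehat F_O(w)$ is negative for $0<|w|\leq s_0$. By compactness, some finite convex combination $Y$ of the fields $\widehat F_O$ satisfies
\[
w\cdot Y(w)<0\qquad\text{for }\varrho'/2\leq|w|\leq s_0 .
\]
The flow of $Y$ leaves $U(\varrho)$ forward invariant and takes $U(s_0)$ into $U(\varrho'/2)$ in a finite time $t_1\geq1$.

The flow of $\widehat F_O$ for time $\tau$ is $O^{-1}\circ\Phi^{-1}\circ e^{\tau F}\circ\Phi\circ O$. This is a plan with one waiting move and four stirring moves. By the Lie--Trotter formula, a concatenation of such plans with small time steps approximates the flow of $Y$ on $U(s_0)$ up to time $t_1$. Its total waiting time is $t_1$. Rotations preserve $|w|$, and the maps $\Phi_t$ fix $U(2\varrho)$. So, for small enough steps, the whole planned path of a point of $U(\varrho)$ lies in $U(3\varrho/2)$, and the points of $Q$ end in $U(3\varrho'/4)$. Now apply Lemma~\ref{simulate} to $U(s_0)$ with $\varepsilon=\varrho'/4$.
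\end{proof}

\begin{theorem}\label{thmA}
Consider a game with smooth payoffs and $n\geq3$ strategies, any one of which is designated as the enforcers. For an interior state $x^*$ the following are equivalent.
\begin{itemize}
\item[(a)] $x^*$ lies in the closure of $\{S>0\}$.
\item[(b)] There is a piecewise constant bribe schedule, possibly unbounded as $t\to\infty$, under which every interior solution converges to $x^*$.
\item[(c)] There is a payment schedule under which the solutions from a set of initial states of positive measure converge to $x^*$.
\end{itemize}
If (a) holds, then for each compact set of interior states and each neighborhood of $x^*$ there is a bounded, eventually periodic bribe schedule under which all solutions from that set eventually remain in that neighborhood.
\end{theorem}

\begin{proof}
Assume (a), and let $w^*$ correspond to $x^*$. Choose $w^k\to w^*$ and $\varrho_k\to0$ such that $S>0$ on the closed ball of radius $4\varrho_k$ about $w^k$. Put $\varrho_k'=\min(\varrho_k,\varrho_{k+1})/2$. We build the schedule in stages.

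Let $Q_k$ be the image of $U(k)$ under the first $k-1$ stages. In stage $k$, first apply Lemma~\ref{gather} about $w^k$ with $Q_k$, $\varrho_k$, and $\varrho_k'$. Then use Lemma~\ref{simulate} to translate the resulting set by $w^{k+1}-w^k$, with an error below $\varrho_k'$. Each stage lasts at least one unit of time, so the schedule is defined for all $t\geq0$.

If $|w(0)|\leq k-1$, the solution is within $\varrho_k$ of $w^k$ when stage $k\geq2$ begins. During that stage it stays within $2\varrho_k+|w^{k+1}-w^k|$ of $w^k$. This proves (b).

For the last assertion, choose a point of positive surplus near $x^*$ and a small $\varrho$. Apply Lemma~\ref{gather} once to the given compact set with $\varrho'=\varrho$. Then repeat periodically the schedule obtained for $Q=U(\varrho)$ and $\varrho'=\varrho$.

Clearly (b) implies (c). Finally, suppose that (c) holds and that $S\leq0$ on a ball about $w^*$. For some $t_0$, a set of initial states of positive measure has solutions that stay in this ball for $t\geq t_0$ and converge to $w^*$. By Egorov's theorem, the convergence along integer times is uniform on a subset of positive measure. The volume of the image of this subset tends to zero along those times. But it is positive at $t_0$ and, by Lemma~\ref{div} and Liouville's formula, nondecreasing afterwards. This contradiction proves (a).
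\end{proof}

\subsection{Constant payments}

We now turn to matrix games and ask for payments that never change. Factions are indexed by Greek letters, and $A$ and $W$ also denote the matrices that they inherit. We write $\xi$ for the vector of faction frequencies and $\mathbf 1$ for the vector of ones. The next lemma uses the relative entropy after a projective change of coordinates, a classical device for three strategies~\cite{Zeeman80,HS98}. Combining a large antisymmetric term with a small change of the Lyapunov function has a linear counterpart in the work of Crauel et al.~\cite{CDI07}

\begin{lemma}\label{volterra}
Let $\pi$ be an interior state. Suppose that a vector $\gamma$ and an antisymmetric matrix $K$ with $K\pi=0$ satisfy
\begin{equation}\label{criterion}
\sum_{\alpha<\beta}\bigl[W_{\alpha\beta}+(\gamma_\alpha-\gamma_\beta)K_{\alpha\beta}\bigr]\eta_\alpha\eta_\beta<0
\quad\text{whenever }\eta\neq0,\ \mathbf 1\cdot\eta=0 .
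\end{equation}
Then some constant payment matrix makes $\pi$ a globally stable equilibrium.
\end{lemma}

\begin{proof}
For small $\varepsilon>0$ put
\[
T=\varepsilon^{-1}K+\mathbf 1(A\pi)^{\mathsf T}-(A\pi)\mathbf 1^{\mathsf T},\qquad M=A+T,\qquad \kappa=\mathbf 1+\varepsilon\gamma .
\]
Then $M\pi$ is a multiple of $\mathbf 1$, so $\pi$ is an equilibrium. Write $\tilde\xi_\alpha=\kappa_\alpha\xi_\alpha/(\kappa\cdot\xi)$, and likewise $\tilde\pi$. The function
\[
V(\xi)=\sum_\alpha\tilde\pi_\alpha\log(\tilde\pi_\alpha/\tilde\xi_\alpha)
\]
is nonnegative, vanishes only at $\pi$, and tends to infinity at the boundary. With $\eta=\xi-\pi$,
\begin{equation}\label{vdot}
\dot V=(\tilde\xi-\tilde\pi)\cdot M\xi=(\tilde\xi-\tilde\pi)\cdot M\eta .
\end{equation}
Furthermore,
\[
(\kappa\cdot\xi)(\tilde\xi-\tilde\pi)=\eta+\varepsilon\bigl[\operatorname{diag}(\gamma)\eta-(\gamma\cdot\eta)\tilde\pi\bigr].
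\]
Both $\eta$ and $\tilde\xi-\tilde\pi$ have coordinate sum zero, so the last two terms of $T$ do not contribute to~(\ref{vdot}). Also $\eta\cdot K\eta=0$ and $\tilde\pi\cdot K\eta=(\tilde\pi-\pi)\cdot K\eta=O(\varepsilon|\eta|)$. Therefore, uniformly on the simplex,
\[
(\kappa\cdot\xi)\dot V=\eta\cdot A\eta+\eta\cdot\operatorname{diag}(\gamma)K\eta+O(\varepsilon|\eta|^2).
\]
The first two terms form the left-hand side of~(\ref{criterion}). For small $\varepsilon$ we thus have $\dot V<0$ at every interior state other than $\pi$.
\end{proof}

One may regard $\gamma_\alpha$ as an electric potential and $\pi_\alpha\pi_\beta K_{\alpha\beta}$ as a current. The condition $K\pi=0$ is Kirchhoff's law, and it implies Tellegen's identity~\cite{Tellegen52}
\begin{equation}\label{tellegen}
\sum_{\alpha<\beta}\pi_\alpha\pi_\beta(\gamma_\alpha-\gamma_\beta)K_{\alpha\beta}=\sum_\alpha\gamma_\alpha\pi_\alpha(K\pi)_\alpha=0 .
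\end{equation}
Circulating money can therefore move surplus from one pair to another, but it cannot create any. Condition~(\ref{criterion}) holds if the bracketed coefficients are sufficiently close to the squared distances of affinely independent points $y_\alpha$, because
\begin{equation}\label{euclid}
\sum_{\alpha<\beta}|y_\alpha-y_\beta|^2\eta_\alpha\eta_\beta=-\Bigl|\sum_\alpha\eta_\alpha y_\alpha\Bigr|^2\qquad\text{if }\mathbf 1\cdot\eta=0 .
\end{equation}

\begin{theorem}\label{thmB}
For a matrix game and an interior state $x^*$, the following are equivalent.
\begin{itemize}
\item[(a)] $S(x^*)>0$.
\item[(b)] For some division into at most $\max(n,2n-3)$ factions in total, some constant payment matrix has a globally stable interior equilibrium whose strategy frequencies are $x^*$.
\item[(c)] For some division into factions, some constant payment matrix has a locally asymptotically stable interior equilibrium whose strategy frequencies are $x^*$.
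\end{itemize}
\end{theorem}

\begin{proof}
We first prove that (a) implies (b). For a nonzero vector $m\geq0$ of strategy masses, put
\[
\|m\|=\sum_im_i,\qquad S(m)=\sum_{i<j}W_{ij}m_im_j,\qquad \sigma(m)=S(m)/\|m\| .
\]
Call $m$ \emph{realizable} if it can be divided into factions of positive masses $\pi_\alpha$, and there are affinely independent points $y_\alpha$ in a Euclidean space, with the following property. For every $\varepsilon>0$ there are $\gamma$ and an antisymmetric $K$ such that $K\pi=0$ and
\begin{equation}\label{approx}
\bigl|(\gamma_\alpha-\gamma_\beta)K_{\alpha\beta}-E_{\alpha\beta}\bigr|<\varepsilon\quad\text{for }\alpha\neq\beta,
\qquad E_{\alpha\beta}=|y_\alpha-y_\beta|^2-W_{\alpha\beta}.
\end{equation}
A vector supported on one strategy is realizable with one faction. By~(\ref{euclid}) and Lemma~\ref{volterra}, it suffices to show that $x^*$ is realizable with the stated number of factions.

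If $\bar y$ is the barycenter of the points with masses $\pi_\alpha$, then
\begin{equation}\label{inertia}
\sum_{\alpha<\beta}\pi_\alpha\pi_\beta E_{\alpha\beta}=\|m\|\Bigl(\sum_\alpha\pi_\alpha|y_\alpha-\bar y|^2-\sigma(m)\Bigr).
\end{equation}
For a realization, both sides vanish by~(\ref{tellegen}).

\smallskip
\emph{Step 1. Suppose that $m'$ is realizable, that $m=m'+se_i+te_j$ with $s>0$ and $t\geq0$, and that $\sigma(m)>\sigma(m')$. Then $m$ is realizable with at most two more factions.}

Keep the old factions and their points, translated to have barycenter zero. Add a faction $\mu$ of strategy $i$ and mass $s$. If $t>0$, add also a faction $\nu$ of strategy $j$ and mass $t$. Place the new points at distance $\ell>0$ from zero, in directions orthogonal to one another and to all old points. All points are then affinely independent, and
\[
\sum_\alpha\pi_\alpha|y_\alpha-\bar y|^2=\sigma(m')+\ell^2\sum_{\alpha\ \mathrm{new}}\pi_\alpha\Bigl(1-\frac{\pi_\alpha}{\|m\|}\Bigr).
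\]
Choose $\ell$ so that this equals $\sigma(m)$. By~(\ref{inertia}), the sum of $\pi_\alpha\pi_\beta E_{\alpha\beta}$ vanishes over all pairs and over the old pairs. It therefore vanishes over the pairs that contain a new faction.

Put $\gamma^0_\alpha=0$ for old factions. If $t=0$, put $\gamma^0_\mu=1$. If $t>0$, consider
\[
J_\mu=\sum_{\alpha\ \mathrm{old}}\pi_\mu\pi_\alpha E_{\mu\alpha},\qquad
J_\nu=\sum_{\alpha\ \mathrm{old}}\pi_\nu\pi_\alpha E_{\nu\alpha},\qquad
J_{\mu\nu}=\pi_\mu\pi_\nu E_{\mu\nu},
\]
whose sum is zero. After changing the entries of $E$ on these pairs by less than $\varepsilon/2$, we may assume that all three numbers are nonzero and that their sum is still zero. Put $\gamma^0_\mu=J_\mu$ and $\gamma^0_\nu=-J_\nu$, so that $\gamma^0_\mu-\gamma^0_\nu=-J_{\mu\nu}$.

On pairs that contain a new faction define $K^0_{\alpha\beta}=E_{\alpha\beta}/(\gamma^0_\alpha-\gamma^0_\beta)$. Then $K^0\pi$ vanishes at the new factions. For $t=0$ this is the vanishing of the sum found above. For $t>0$ it follows from
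\[
\pi_\mu(K^0\pi)_\mu=\frac{J_\mu}{J_\mu}-\frac{J_{\mu\nu}}{J_{\mu\nu}}=0,\qquad
\pi_\nu(K^0\pi)_\nu=-\frac{J_\nu}{J_\nu}+\frac{J_{\mu\nu}}{J_{\mu\nu}}=0 .
\]
For old $\alpha$ let $g_\alpha=\sum_{\beta\ \mathrm{new}}K^0_{\alpha\beta}\pi_\beta$. Antisymmetry and the preceding balance give $\sum_{\alpha\ \mathrm{old}}\pi_\alpha g_\alpha=0$. Setting $K^0_{\alpha\beta}=(g_\beta-g_\alpha)/\|m'\|$ on old pairs, we obtain $K^0\pi=0$.

Let $\gamma',K'$ satisfy~(\ref{approx}) for $m'$ with accuracy $\varepsilon/2$, and extend them by zero. Put
\[
\gamma=\gamma^0+\delta\gamma',\qquad K=K^0+\delta^{-1}K' .
\]
Then $K\pi=0$. As $\delta\to0$, the product $(\gamma_\alpha-\gamma_\beta)K_{\alpha\beta}$ tends to $(\gamma'_\alpha-\gamma'_\beta)K'_{\alpha\beta}$ on old pairs, and to the slightly changed $E_{\alpha\beta}$ on the other pairs. So~(\ref{approx}) holds for small $\delta$.

\smallskip
\emph{Step 2. If $\sigma(m)>0$ and $m$ has $k$ positive entries, then $m$ is realizable with at most $\max(k,2k-3)$ factions.}

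Necessarily $k\geq2$. For $k=2$ or $3$, apply Step~1 with $m'$ equal to the part of $m$ on one strategy. Let $k\geq4$, and put $m^i=m-m_ie_i$ for each $i$ in the support. Counting pairs gives
\[
\sum_iS(m^i)=(k-2)S(m),\qquad \sum_i\|m^i\|=(k-1)\|m\| .
\]
Thus $\sigma_0=\frac{k-2}{k-1}\sigma(m)$ is a weighted average of the numbers $\sigma(m^i)$. Choose $i\neq j$ with $\sigma(m^i)\leq\sigma_0\leq\sigma(m^j)$. On the broken line from $m^i$ through $m-m_ie_i-m_je_j$ to $m^j$, there is a point $m'$ with $\sigma(m')=\sigma_0$. It has fewer than $k$ positive entries and $0<\sigma(m')<\sigma(m)$. By induction it is realizable with at most $2k-5$ factions, and Step~1 applies. This proves (b).

\smallskip
Clearly (b) implies (c). That (c) implies (a) is a variant of the trace condition of Amann and Hofbauer~\cite{AH85}. Let $\pi$ be the equilibrium. Let $M$ be the payoff matrix of the factions, payments included, with a constant subtracted from each column so that its diagonal is zero. Then $\xi\cdot M\xi=S(\xi)$ and $M\pi=S(x^*)\mathbf 1$. Since $\pi$ is an isolated equilibrium, the matrix
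\[
\begin{pmatrix}M&\mathbf 1\\ \mathbf 1^{\mathsf T}&0\end{pmatrix}
\]
is nonsingular. Hence there is a vector $\omega$ such that $\omega\cdot\mathbf 1=1$ and $\omega^{\mathsf T}M$ is a multiple of $\mathbf 1^{\mathsf T}$. Multiplication by $\pi$ shows that the multiple is $S(x^*)$. Therefore
\[
\frac{d}{dt}\sum_\alpha\omega_\alpha\log\xi_\alpha=S(x^*)-S(\xi).
\]
By Lemma~\ref{div}, the flow multiplies the measure $\prod_\alpha\xi_\alpha^{-\omega_\alpha}\,dw$ of every set by $e^{-S(x^*)t}$. A small ball about $\pi$ shrinks to $\pi$, so $S(x^*)>0$.
\end{proof}

\subsection{Constant payments without factions}

For $n\leq3$, Theorem~\ref{thmB} needs no division. For larger $n$ we can still decide, without factions, whether globally stable coexistence is possible at all. The maximization in the proof is the one used by Abrams and Kenyon~\cite{AK17} to construct electric networks with prescribed dissipation on each edge.

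\begin{theorem}\label{thmC}
Consider a matrix game whose strategies are not divided.
\begin{itemize}
\item[(a)] Some constant payment matrix has a globally stable interior equilibrium if and only if at least one pair of strategies is complementary.
\item[(b)] If exactly one pair is complementary, every interior state of positive surplus is globally stable for some constant payment matrix.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity in (a), and the case $n=2$, follow from Theorem~\ref{thmB}. Let $n\geq3$ and $W_{12}>0$. We look for numbers $\lambda_i>0$ and an interior state $x^*$ such that $E_{ij}=\lambda_i+\lambda_j-W_{ij}$ satisfies
\begin{equation}\label{battery}
E_{ij}>0\quad\text{for }\{i,j\}\neq\{1,2\},\qquad \sum_{i<j}x_i^*x_j^*E_{ij}=0 .
\end{equation}
In (b), the state $x^*$ is given, and we take $2\lambda_i=S(x^*)/\sum_{j<k}x_j^*x_k^*$ for all $i$. In (a), take $\lambda_1=\lambda_2=W_{12}/4$ and $\lambda_i>\max|W_{jk}|$ for $i\geq3$. The function $\sum_{i<j}x_ix_jE_{ij}$ is negative at the midpoint of the edge $\{1,2\}$ and positive at the midpoint of the edge $\{1,3\}$. It therefore vanishes at some interior state $x^*$.

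Given~(\ref{battery}), maximize
\[
\sum_{i<j,\ \{i,j\}\neq\{1,2\}}x_i^*x_j^*E_{ij}\log|\gamma_i-\gamma_j|
\quad\text{over}\quad 0=\gamma_1<\gamma_3<\dots<\gamma_n<\gamma_2=1 .
\]
All terms are nonpositive and the sum tends to $-\infty$ at the boundary, so a maximum exists. At the maximum put $K_{ij}=E_{ij}/(\gamma_i-\gamma_j)$ for all $i\neq j$. The first-order conditions say that $(Kx^*)_i=0$ for $i\geq3$. Since
\[
\sum_i\gamma_ix_i^*(Kx^*)_i=\sum_{i<j}x_i^*x_j^*E_{ij}=0,
\]
we also have $(Kx^*)_2=0$. Then $x^*\cdot Kx^*=0$ gives $(Kx^*)_1=0$. The left-hand side of~(\ref{criterion}) equals
\[
\sum_{i<j}(\lambda_i+\lambda_j)\eta_i\eta_j=-\sum_i\lambda_i\eta_i^2 ,
\]
and Lemma~\ref{volterra} applies.
\end{proof}

\subsection{Cooperation in the public goods game}

We return to the game~(\ref{pgg}), with the punishers as enforcers. Put
\[
\theta(x_D)=-a'(x_D)=(N-1)\,\mathbb E[2\Gamma(k+1)-\Gamma(k)-\Gamma(k+2)],
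\]
where $k$ is now binomial with parameters $N-2$ and $1-x_D$. From~(\ref{surplus}) we find $W_{CD}=\theta$, $W_{CP}=0$, and $W_{DP}=\theta+R-L$. Hence
\begin{equation}\label{pggS}
S=x_D\bigl[\theta(x_D)(1-x_D)-(L-R)x_P\bigr].
\end{equation}
For linear benefits, $S>0$ is exactly the stability condition $R>L$ of Liu et al.~\cite{LCS19}

\begin{corollary}\label{cor}
Suppose that corruption creates no money, that is, $b\leq h$.
\begin{itemize}
\item[(a)] If $\Gamma$ is linear or convex, no payment schedule makes an interior state attract a set of positive measure.
\item[(b)] If $\Gamma$ is strictly concave, then for every $y\in(0,1)$ some bribe schedule makes all interior solutions converge to one interior state with $x_D=y$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $L\geq R$. In (a), $\theta\leq0$, so $S\leq0$ everywhere. In (b), $\theta(y)>0$, so $S>0$ when $x_D=y$ and $x_P$ is small. Both claims follow from Theorem~\ref{thmA}.
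\end{proof}

\section{Numerical examples}

The following examples are exact and can be checked by hand. Suppose that a payoff matrix $M$ has zero diagonal and an interior equilibrium $\pi$. For any positive weights $\kappa$, Eq.~(\ref{vdot}) can be written as
\begin{equation}\label{exact}
\dot V=(\kappa\cdot\xi)\sum_{\alpha<\beta}\Bigl(\frac{M_{\alpha\beta}}{\kappa_\beta}+\frac{M_{\beta\alpha}}{\kappa_\alpha}\Bigr)\zeta_\alpha\zeta_\beta,\qquad \zeta=\tilde\xi-\tilde\pi .
\end{equation}

\subsection{Diminishing returns}

Take $N=5$, $r=3$, $c=1$, $G=B=0.5$, $h=b=0.4$, and $pq=0.8$, so that $L=1.68$ and $R=1.28$. For these values Liu et al.~\cite{LCS19} found an attracting heteroclinic cycle. Here $S=-0.4\,x_Dx_P$, and no payments can produce stationary coexistence that attracts a set of positive measure.

Now let $\Gamma(k)=0.6k-0.025k(k-1)$. This gives a matrix game with $\theta=0.2$ and
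\[
S=0.2\,x_D(x_C-x_P).
\]
By Theorem~\ref{thmB}, constant payments can make an interior state globally stable exactly when cooperators outnumber punishers.

For $x^*=(0.8,0.1,0.1)$ take $T_{PD}=4.08$, $T_{CP}=0.04$, and $T_{CD}=0$. In the order $C,D,P$, the payoff matrix with zero diagonal is
\[
M=\begin{pmatrix}0&-0.4&0.54\\ 0.6&0&-4.66\\ -0.54&4.46&0\end{pmatrix},\qquad Mx^*=0.014\cdot\mathbf 1 .
\]
With $\kappa=(1/10,1/13,1/12)$, the coefficients in~(\ref{exact}) are $0.8$, $1.08$, and $2.06$. These are the squared sides of a nondegenerate triangle. By~(\ref{euclid}), every interior solution converges to $x^*$, where ninety percent of the players contribute.

\subsection{One complementary pair}

Consider four strategies with $A=W/2$ and
\[
W_{14}=44,\quad W_{12}=-7,\quad W_{23}=-1,\quad W_{13}=W_{24}=W_{34}=-2 .
\]
Without payments, five of the six pairs are bistable. Adding an antisymmetric matrix to $A$ gives
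\[
M=\begin{pmatrix}0&-18&-6&56\\ 11&0&-15&-12\\ 4&14&0&-32\\ -12&10&30&0\end{pmatrix}.
\]
The state $x^*=(12,6,4,3)/25$ satisfies $Mx^*=\frac{36}{25}\mathbf 1$. For $\kappa=(1,2,3,4)$ all six coefficients in~(\ref{exact}) equal $2$. Thus $\dot V=-(\kappa\cdot\xi)|\zeta|^2$, and all four strategies coexist at a globally stable equilibrium.

\subsection{A game in which the method needs factions}

Let $n=4$, let $x^*$ be uniform, and take $W_{1j}=1+\delta$ and $W_{jk}=-1$ for distinct $j,k\geq2$. Then $S(x^*)=3\delta/16$, so five factions suffice for every $\delta>0$.

For small $\delta$, condition~(\ref{criterion}) cannot hold without a division. Indeed, its six coefficients would be positive, and their sum would be $3\delta$ by~(\ref{tellegen}). The matrix $K$ is antisymmetric on the three-dimensional space $\mathbf 1^\perp$, so it annihilates a unit vector $\eta$ there. On the plane spanned by $x^*$ and $\eta$ the contribution of $K$ vanishes, and hence the quadratic form $S$ is $O(\delta)$. Its mixed term gives $\eta_1=O(\delta)$. But then $S(\eta)=\frac12+O(\delta)$, a contradiction.

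\section{Conclusions}

We have determined which states of coexistence pure transfers can make globally attracting. In every smooth game with at least three strategies, time-dependent bribes exchanged with one class of enforcers reach exactly the interior states in the closure of the region of positive surplus. In every matrix game, constant payments between suitable factions stabilize exactly the interior states of positive surplus. Without factions, one complementary pair is necessary and sufficient for constant payments to produce some globally stable coexistence, however antagonistic the other pairs are.

These results separate the two ingredients in the mechanism of Liu et al.~\cite{LCS19} The excess of the bribe received over the loss of the defector supplies surplus, and transfers distribute it. Any other source of surplus, such as diminishing returns to contributions, can play the same role. By~(\ref{pggS}), fines that leave the population consume it. A reform that changes only who pays whom cannot alter this balance.

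The sufficiency results have limitations. The payments are designed with knowledge of the game, they may be large and may flow in either direction, and we do not ask whether individuals would agree to them. The schedules of Theorem~\ref{thmA} can also make some strategies very rare for a while, which matters in a finite population. We have not decided whether factions can be omitted from Theorem~\ref{thmB} for $n\geq4$. The last example shows only that condition~(\ref{criterion}) cannot establish this. Describing the attainable states under a prescribed bound on the payments is a further open problem.

\end{document}
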